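# Minimax Rates in a Semi-Parametric Model with Normal Measurement Error When Missingness May Depend on the True or the Observed Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $y_i=\xi_i\beta+g(t_i)+\epsilon_i$, $x_i=\xi_i+\mu_i$, the chance of observing $y_i$ may depend on the true covariate $\xi_i$ or on its measurement $x_i$. We determine the cost of not knowing which. We assume that $\mu_i$ is normal, both error variances are known, $g$ is Lipschitz, and the fixed design is non-degenerate. The response probability is $p_i\,a(x_i,t_i)$ with both factors unknown, where $a$ is Lipschitz in mean in $t$ and bounded below for $x$ in a known interval. An explicit estimator of $\beta$ has mean squared error $O(\min\{n^{-1/2},(n\beta^2)^{-1}\})$. If $\epsilon_i$ has ten bounded moments, it is strongly consistent at the rate $\sqrt{\log n/n}$. The minimax rate for $\beta$ is $n^{-1/4}$, even for bounded designs. No estimator of $g$ is uniformly consistent over our class, which admits unbounded designs. If $a$ is bounded below everywhere, the minimax rate for $g$ is $(\log n)^{-1/2}$.

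*2020 Mathematics Subject Classification.* Primary 62J05; Secondary 62D10, 62C20, 62G20.

*Keywords.* Semi-parametric model, Errors-in-variables, Missing responses, Minimax rate, Strong consistency rate.

## 1. Introduction

We study the semi-parametric errors-in-variables (EV) model

$$
\begin{cases} y_i=\xi_i\beta+g(t_i)+\epsilon_i,\\ x_i=\xi_i+\mu_i,\end{cases}\qquad 1\le i\le n. \tag{1.1}
$$

The points $(\xi_i,t_i)$ are fixed, the $\xi_i$ are unobserved, and $\beta\in\mathbb R$ and $g$ are unknown. The data are $(\delta_iy_i,\delta_i,x_i,t_i)$, where $\delta_i=0$ marks a missing response.

For complete data, Liang, Härdle and Carroll [8] estimated $\beta$ by corrected least squares. Zhang and Zhang [17] combined that estimator with the imputation methods of Wang and Sun [13] and gave the strong rate $o(n^{-1/4})$ for estimators of $\beta$ and $g$. They take $\delta_i$ independent of the errors and call the responses missing at random. In an EV model this phrase has two readings:

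- **(T)** the response probability depends on the *true* covariate $\xi_i$;
- **(O)** the response probability depends on the *observed* covariate $x_i$.

For example, a patient may leave a study because of high blood pressure, or be withdrawn because of a high reading. The setting of [17] falls under (T), whereas missingness at random in Rubin's sense [11] is (O). The distinction matters: under (O), corrected least squares can aim at a slope of the wrong sign (Example 4.1).

Earlier work fixes the reading in advance. Liang, Wang and Carroll [9] obtained root-$n$ inference under (T), and West and Little [14] treated (T) in surveys. Yi, Ma and Carroll [16] used a model for the response probability given the observed data. Ma, Wang and Wu [10] corrected for selection on a noisy regressor when the selection rule is known and randomized.

We ask how well $\beta$ and $g$ can be estimated when it is not known which reading holds. We are not aware of earlier rates for this problem. We allow both readings to act together:

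$$
P(\delta_i=1\mid x_i)=p_i\,a(x_i,t_i). \tag{1.2}
$$

The numbers $p_i\in[0,1]$ are unknown and may depend on $(\xi_i,t_i)$ in any way. The function $a$, with values in $[0,1]$, is also unknown and need not be continuous in $x$. Case (T) is $a\equiv1$, and case (O) is $p_i\equiv1$.

Under the assumptions of Section 2, which include normal $\mu_i$ and known error variances, the answer is as follows.

1. Every fixed slope is estimable at the rate $n^{-1/2}$, but the uniform rate is exactly $n^{-1/4}$. The hardest slopes have size about $n^{-1/4}$.
2. The function $g$ cannot be estimated uniformly consistently. If $a$ is bounded below everywhere, it can, at the exact rate $(\log n)^{-1/2}$. The lower bounds for $g$ use unbounded designs.

The lower bounds $n^{-1/4}$ and $(\log n)^{-1/2}$ already hold when one of (T) and (O) is known to be true.

The method draws on several known ideas. Tweedie's formulas for the posterior mean and variance, and their insensitivity to selection on $x$, are discussed by Efron [2]. Conditioning on an unordered pair to cancel an unknown factor goes back to Kalbfleisch [4]; see also Liang and Qin [7]. Lewbel and Schennach [6] used spacings in place of inverse density weights.

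Section 2 lists the assumptions and Section 3 the main results. Section 4 gives exactly computable examples. Section 5 states the lemmas, and Section 6 contains the proofs.

## 2. Assumptions

We choose units so that both known error variances equal one. Fix $M>1$ and $q>2$. Let $k=\lceil n^{1/3}\rceil$ and $K=\lfloor n/k\rfloor$. Split $\{1,\dots,n\}$ into $K$ blocks $B$ of consecutive indices with $k\le|B|<2k$. The design and the $p_i$ may change with $n$.

**(A0)** The triples $(\epsilon_i,\mu_i,\delta_i)$ are independent, and

- (i) $\mu_i\sim N(0,1)$, and $\epsilon_i$ is independent of $(\mu_i,\delta_i)$;
- (ii) $E\epsilon_i=0$, $E\epsilon_i^2=1$ and $E|\epsilon_i|^{2q}\le M$.

**(A1)** The design satisfies

- (i) $0\le t_{i+1}-t_i\le M/n$ for $0\le i\le n$, where $t_0=0$ and $t_{n+1}=1$;
- (ii) $\sum_{i,l\in B}p_ip_l(\xi_i-\xi_l)^2I(|\xi_i|\le M,|\xi_l|\le M)\ge k^2/M$ for every block $B$.

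**(A2)** $|\beta|\le M$, $|g|\le M$ and $|g(t)-g(t')|\le M|t-t'|$.

**(A3)** Relation (1.2) holds with $a$ measurable, and

- (i) $a(x,t)\ge1/M$ for $|x|\le1$ and all $t$;
- (ii) $\int_u^{u+1}|a(x,t)-a(x,t')|\,dx\le M|t-t'|$ for all $u,t,t'$.

**(A4)** $a(x,t)\ge1/M$ for all $x$ and $t$.

**Remark 2.1.** Both error variances are also known in [17], but normality of $\mu_i$ is an additional assumption. We do not need the representation $\xi_i=h(t_i)+v_i$ of [17], nor its boundedness and partial-sum conditions on $v_i$. Condition (A1)(ii) says that the covariate varies among the likely respondents of each block.

**Remark 2.2.** Condition (A3) allows jumps in $x$ and thresholds that move with $t$. Condition (A4) is used only for estimating $g$.

Let $\Theta_n$ be the set of all configurations satisfying (A0)–(A3), for given $t_i$. Let $\Theta_n^*\subset\Theta_n$ consist of those in which $\epsilon_i$ is normal, $g$ is constant, and either $a\equiv1$ or $p_i\equiv1$.

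## 3. Main Results

We first explain the construction. Suppose that $a$ and $g$ do not vary with $t$ within a block $B$, and put

$$
F(x)=\sum_{i\in B}p_i\phi(x-\xi_i),\qquad e(x)=x+F'(x)/F(x), \tag{3.1}
$$

where $\phi$ is the standard normal density. For a respondent of $B$ with measurement $x$, the factor $a(x)$ cancels from the conditional law of $\xi$. This law has mean $e(x)$ and variance $e'(x)$. Hence the response has conditional mean $m(x)=g+\beta e(x)$ and conditional variance

$$
V(x)=1+\beta^2e'(x)=1+\beta m'(x).
$$

The last relation involves neither $p_i$ nor $a$. We estimate its integrated form by Riemann sums.

Call unit $i$ *retained* if $\delta_i=1$ and $|x_i|<1$. List the retained pairs $(x_i,y_i)$ of $B$ as $(X_1,Y_1),(X_2,Y_2),\dots$ with $X_1<X_2<\cdots$. With $w(x)=1-|x|$, define

$$
N_B=\sum_jw(X_j)(X_{j+1}-X_j)\Big\{\frac{(Y_{j+1}-Y_j)^2}{2}-1\Big\},\qquad
D_B=\sum_jw(X_j)(Y_{j+1}-Y_j). \tag{3.2}
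$$

Empty sums are zero. Let $\bar N$ and $\bar D$ be the averages over the $K$ blocks, and let $[\cdot]_M$ denote truncation to $[-M,M]$. Set

$$
\hat\beta=\big[\bar N/\bar D\big]_M\quad\text{if }|\bar D|>n^{-1/4},\qquad \hat\beta=0\quad\text{otherwise}. \tag{3.3}
$$

To estimate $g(t)$, take the block $B$ containing a design point nearest to $t$. Let $\ell=\lceil\frac14\sqrt{\log k}\,\rceil$, and cut $[-\ell,\ell]$ into consecutive intervals $I_1,\dots,I_{2\ell^2}$ of length $1/\ell$. Let $m_r$ be the number of respondents of $B$ with $x_i\in I_r$, and let $s_r$ be the sum of their responses. Set

$$
\hat g(t)=\Big[\frac1{2\ell^2}\sum_{r=1}^{2\ell^2}\frac{s_r}{m_r}-\frac{\hat\beta}{2\ell}\log\frac{m_{2\ell^2}}{m_1}\Big]_M, \tag{3.4}
$$

with $\hat g(t)=0$ if some $m_r=0$.

Below, $c$ and $C$ are positive constants depending only on $M$ and $q$. Almost sure statements refer to a fixed $\beta$ and $g$.

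**Theorem 3.1.** *Under (A0)–(A3), the following hold.*

*(a)* $E(\hat\beta-\beta)^2\le C\min\{n^{-1/2},(n\beta^2)^{-1}\}$.

*(b) If $q\ge5$, then $\hat\beta-\beta=O(\sqrt{\log n/n})$ a.s.*

*(c) Uniformly over $\Theta_n$,*

$$
\frac{\sum_B(N_B-\beta D_B)}{\{\sum_B(N_B-\beta D_B)^2\}^{1/2}}\xrightarrow{d}N(0,1).
$$

Inverting (c) gives confidence sets for $\beta$ that remain valid near $\beta=0$. Our estimators use only complete cases. The lower bounds apply to all estimators, including those that use the $x_i$ of nonrespondents.

**Theorem 3.2.** *Let $M\ge M_0(q)$ and $n\ge n_0(M,q)$. Every estimator $\tilde\beta$ satisfies the following.*

*(a) For $n^{-1/4}\le b\le M/2$, the supremum of $E(\tilde\beta-\beta)^2$ over the members of $\Theta_n^*$ with $b\le\beta\le2b$ is at least $c/(nb^2)$.*

*(b) The supremum over the members of $\Theta_n^*$ with $\max_i|\xi_i|\le1$ is at least $cn^{-1/2}$.*

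*(c) The supremum over the members of $\Theta_n^*$ with $p_i\,a\ge1/4$ everywhere is at least $cn^{-1/2}/\log n$.*

**Theorem 3.3.** *Fix $t\in[0,1]$. In (b) and (c), let $M\ge M_0(q)$ and $n\ge n_0(M,q)$, and let $\tilde g$ be any estimator.*

*(a) Under (A0)–(A4), $E\{\hat g(t)-g(t)\}^2\le C/\log n$. If also $q\ge5$, then $\hat g(t)-g(t)=O((\log n)^{-1/2})$ a.s.*

*(b) The supremum of $E\{\tilde g(t)-g(t)\}^2$ over the members of $\Theta_n^*$ with $\beta=1$ and $p_i\,a\ge1/4$ everywhere is at least $c/\log n$.*

*(c) The supremum over the members of $\Theta_n$ with $\beta=1$ is at least $c$.*

**Remark 3.4.** Theorem 3.2(b) uses a bounded design. The other lower bounds use normal samples as designs, and we do not claim them for bounded designs. When all response probabilities are bounded below, our upper and lower rates for $\beta$ differ by a factor $\sqrt{\log n}$.

## 4. Examples

In this section the $\xi_i$ are drawn independently from a common law, $\epsilon_i\sim N(0,1)$, and $g$ is constant. We use one observation repeatedly. For a function $p$ with values in $[0,1]$, put $\pi(x)=E\{p(\xi)\mid x\}$. Then mechanism (T) with $p_i=p(\xi_i)$ and mechanism (O) with $a=\pi$ give the same law to $(x_i,\delta_i)$.

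**Example 4.1 (corrected least squares under (O)).** Let $\xi\sim N(0,1)$, so that $\xi\mid x\sim N(x/2,1/2)$. Under (O), put $v=\operatorname{Var}(x\mid\delta=1)$. The population ratio behind the complete-case estimator of [17] is

$$
\frac{\operatorname{Cov}(x,y\mid\delta=1)}{v-1}=\frac{v}{2(v-1)}\,\beta .
$$

For $a(x)=I(|x|\le1)$ we have $v<1$, so the sign is reversed.

**Example 4.2 (normal design).** Let $\xi\sim N(0,1)$. For $\eta,s\in[0,1]$, put $p^*(\xi)=\frac12\exp(s\xi-\eta\xi^2/2)$. Reweighting the law of $\xi$ given $x$ by $p^*$ gives $N\big((x+s)/(2+\eta),\,1/(2+\eta)\big)$. Compare two models:

- (O), with slope $\beta_0$, $g=0$ and $a=\pi$;
- (T), with slope $\beta_1=\beta_0(1+\eta/2)$, $g=-\beta_0s/2$ and $p_i=p(\xi_i)$.

If $p=p^*$, the laws of $y$ given $x$ and $\delta=1$ are, respectively,

$$
N\Big(\frac{\beta_0x}2,\ 1+\frac{\beta_0^2}2\Big)\qquad\text{and}\qquad N\Big(\frac{\beta_0x}2,\ 1+\frac{\beta_0^2}2+\frac{\beta_0^2\eta}4\Big). \tag{4.1}
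$$

Taking $s=0$ and $\eta>0$ also shows that the variance of $\epsilon_i$ cannot be left unknown: raising it by $\beta_0^2\eta/4$ in the first model makes the two models coincide.

**Example 4.3 (three-point design).** Let $P(\xi=j)\propto\binom2{j+1}e^{j^2/2}$ for $j=-1,0,1$, and let $p(\xi)=(1+\xi)/2$. Given $x$, the variable $1+\xi$ is binomial with two trials and success probability $e^x/(1+e^x)$. Hence $\pi(x)=e^x/(1+e^x)$. Under (T), the law of $\xi$ given $x$ and $\delta=1$ is Bernoulli$(\pi(x))$.

Compare (O) with $(\beta,g)=(b,b)$ and (T) with $(\beta,g)=(2b,0)$. Given $x$ and $\delta=1$, the variable $y-\epsilon$ is distributed, respectively, as

$$
b\cdot\mathrm{Bin}(2,\pi(x))\qquad\text{and}\qquad 2b\cdot\mathrm{Bin}(1,\pi(x)). \tag{4.2}
$$

These have the same mean, although one slope is twice the other.

**Example 4.4 (both factors present).** Let $\xi\sim N(0,1)$. For $s=0,1$, put

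$$
p^{(s)}(\xi)=e^{-(\xi-s)^2/2},\qquad \pi_s(x)=E\{p^{(s)}(\xi)\mid x\},\qquad a_s=\min(\pi_0,\pi_1)/\pi_s .
$$

Under (1.2) with these factors, $P(\delta=1\mid x)=\min(\pi_0,\pi_1)(x)$ for both values of $s$. The law of $\xi$ given $x$ and $\delta=1$ is $N((x+s)/3,1/3)$. So $\beta=1$ and $g=-s/3$ give the same law of the data for $s=0$ and $s=1$.

The same device shows why the product form (1.2) matters. Use the weight $e^{-(\xi-ux)^2/2}$ in place of $p^{(s)}(\xi)$. The conditional law becomes $N((1+u)x/3,1/3)$, so $(\beta,u)=(1,0)$ cannot be distinguished from $(\beta,u)=(-1,-2)$.

## 5. Preliminary Lemmas

Write $\|\cdot\|_r$ for the $L^r$ norm and $\mathrm{TV}$ for total variation distance.

**Lemma 5.1** (Burkholder [1]; Fuk and Nagaev [3]). *Let $r\ge2$.*

*(a) Martingale differences $d_i$ satisfy $\|\sum d_i\|_r\le C_r(\sum\|d_i\|_r^2)^{1/2}$.*

*(b) Independent centred variables $Z_i$ satisfy, for $z>0$,*

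$$
P\Big(\Big|\sum Z_i\Big|>z\Big)\le C_rz^{-r}\sum E|Z_i|^r+2\exp\Big(-c_rz^2\Big/\sum EZ_i^2\Big).
$$

**Lemma 5.2** (Le Cam's method; see [12, Chapter 2]). *Let $\theta$ be a real parameter. For $j=0,1$, suppose that a random configuration has $\theta=\theta_j$ and lies in a set $\Theta'$ with probability at least $7/8$. Let $P_j$ be the resulting law of the data. If $\mathrm{TV}(P_0,P_1)\le1/2$, then every estimator satisfies*

$$
\sup_{\Theta'}E(\tilde\theta-\theta)^2\ge(\theta_1-\theta_0)^2/32 .
$$

Indeed, the two probabilities of an error of at least $|\theta_1-\theta_0|/2$ sum to at least $1/2$. At most $1/4$ of this sum comes from outside $\Theta'$.

**Lemma 5.3.** *Under (A0)–(A3), the following hold for every block.*

*(a)* $\|N_B-EN_B\|_q+\|D_B-ED_B\|_q\le Ck^{-1/2}$.

*(b) There is $\tau_B\in[c,C]$ with $|EN_B-\beta^2\tau_B|+|ED_B-\beta\tau_B|\le Ck^{-2}$.*

*(c)* $\operatorname{Var}(N_B-\beta D_B)\ge c/k$.

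**Lemma 5.4.** *Let $P_0$ and $P_1$ be the laws of all the data under (O) and (T), respectively.*

*(a) In Example 4.2, for any measurable $p:\mathbb R\to(0,1]$,*

$$
\mathrm{TV}(P_0,P_1)\le\sqrt n\,\beta_0^2\eta/8+nE|p(\xi)-p^*(\xi)|.
$$

*(b) In Example 4.3, $\mathrm{TV}(P_0,P_1)\le C\sqrt n\,b^2$ for $0<b\le1$.*

## 6. Proofs of the Main Results and Lemmas

We use throughout that $k/n\le8k^{-2}$, $K\le k^2$ and $Kk\ge n/2$.

**Proof of Theorem 3.1(a).** Let $\bar\tau$ be the average of the $\tau_B$, and put

$$
e_1=\bar N-\beta\bar D,\qquad e_2=\bar D-\beta\bar\tau .
$$

The blocks are independent, so Lemma 5.3 gives

$$
Ee_1^2+Ee_2^2\le C/(Kk)+Ck^{-4}\le C/n. \tag{6.1}
$$

Truncation does not increase the error. Hence $|\hat\beta-\beta|\le|e_1|/|\bar D|$ whenever $|\bar D|>n^{-1/4}$.

Suppose first that $|\beta|\bar\tau\le2n^{-1/4}$. In all cases $|\hat\beta-\beta|\le n^{1/4}|e_1|+|\beta|$, so the risk is at most $Cn^{-1/2}$. In this range $n^{-1/2}\le C/(n\beta^2)$.

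Now suppose that $|\beta|\bar\tau>2n^{-1/4}$. On the event $|e_2|\le|\beta|\bar\tau/2$ we have $|\bar D|\ge|\beta|\bar\tau/2>n^{-1/4}$, and therefore

$$
|\hat\beta-\beta|\le 2|e_1|/(|\beta|\bar\tau). \tag{6.2}
$$

By (6.1), the complementary event has probability at most $C/(n\beta^2)$, and on it the error is at most $2M$. So the risk is at most $C/(n\beta^2)$, which in this range is at most $Cn^{-1/2}$. ∎

**Proof of Theorem 3.1(b).** Let $T_B$ stand for $N_B$ or $D_B$, with average $\bar T$. Lemmas 5.1(b) and 5.3(a) give, for $\lambda\ge1$,

$$
P\big(|\bar T-E\bar T|>\lambda\sqrt{\log n/n}\big)\le CK^{1-q/2}(\log n)^{-q/2}+2n^{-c\lambda^2}.
$$

Since $K\ge cn^{2/3}$ and $q\ge5$, this is summable for large $\lambda$. The Borel–Cantelli lemma and Lemma 5.3(b) give $|e_1|+|e_2|=O(\sqrt{\log n/n})$ a.s. If $\beta\ne0$, then (6.2) holds for all large $n$. If $\beta=0$, then eventually $|\bar D|\le n^{-1/4}$ and $\hat\beta=0$. ∎

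**Proof of Theorem 3.1(c).** Take any sequence of configurations in $\Theta_n$, and put $Z_B=\sqrt k(N_B-\beta D_B)$. These variables are independent, and Lemma 5.3 gives

$$
\|Z_B\|_q\le C,\qquad \operatorname{Var}Z_B\ge c,\qquad |EZ_B|\le Ck^{-3/2}.
$$

In particular $K^{-1/2}\sum_B|EZ_B|\le Ck^{-1/2}\to0$. Lyapunov's theorem shows that $\sum_BZ_B/(\sum_B\operatorname{Var}Z_B)^{1/2}$ is asymptotically standard normal. The $Z_B^2$ are uniformly integrable, so $\sum_BZ_B^2/\sum_B\operatorname{Var}Z_B\to1$ in probability. The sequence was arbitrary, so the convergence is uniform. ∎

**Proof of Theorem 3.2.** We apply Lemma 5.2, using the random designs of Section 4 as priors. For all the designs and mechanisms used below, the kernel

$$
p(\xi)p(\xi')(\xi-\xi')^2I(|\xi|\le1,|\xi'|\le1)
$$

is bounded, and its mean exceeds a positive absolute constant. Here $p\equiv1$ under (O). By Hoeffding's inequality for U-statistics [5], condition (A1)(ii) fails with probability at most $Ke^{-ck}\to0$ once $M$ is large. Each $a$ is free of $t$ and bounded below on $[-1,1]$ by a positive absolute constant. The other assumptions are immediate for large $M$.

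*(a)* In Example 4.2 take $s=0$, $p=p^*$, $\beta_0=b$ and $\eta=1/(b^2\sqrt n)\le1$. Lemma 5.4(a) gives $\mathrm{TV}\le1/8$. Both slopes lie in $[b,2b]$, and they differ by $1/(2b\sqrt n)$.

*(b)* In Example 4.3 take $b$ to be a small constant multiple of $n^{-1/4}$. Lemma 5.4(b) gives $\mathrm{TV}\le1/2$, and the slopes differ by $b$.

*(c)* In Example 4.2 take $p=\max\{1/4,\min(p^*,1)\}$. Then also $\pi\ge1/4$. Put $R=3\sqrt{\log n}$, and suppose that

$$
sR+\eta R^2/2\le1/2. \tag{6.3}
$$

Then $p=p^*$ on $[-R,R]$, and the Cauchy–Schwarz inequality gives

$$
nE|p-p^*|\le n\,\|1+p^*(\xi)\|_2\,P(|\xi|>R)^{1/2}\le Cn^{-5/4}. \tag{6.4}
$$

Choose $s=0$, $\eta=1/(9\log n)$ and $\beta_0^2=1/(\eta\sqrt n)$. Then (6.3) holds and $\mathrm{TV}\le1/8+o(1)$. The slopes differ by $\frac12\eta^{1/2}n^{-1/4}$. ∎

**Proof of Theorem 3.3(a).** By truncation, it suffices to consider large $n$. Let $B$ be the block in (3.4), and define $F$ and $e$ by (3.1).

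*Step 1. Deterministic bounds.* Condition (A1)(ii) implies

$$
\sum_{i\in B}p_iI(|\xi_i|\le M)\ge ck. \tag{6.5}
$$

Hence $F(x)\ge ck\,e^{-(\ell+M)^2/2}$ on $[-\ell,\ell]$. The ratio $F'/F$ is the mean of $\xi_i-x$ under the weights $p_i\phi(x-\xi_i)/F(x)$. Jensen's inequality therefore gives $\exp\{(F'/F)^2/2\}\le2k\phi(0)/F$. It follows that

$$
|F'/F|+|e|\le C\ell\quad\text{on }[-\ell,\ell]. \tag{6.6}
$$

The function $e$ is nondecreasing, because $e'$ is the variance of $\xi_i$ under the same weights. Put

$$
\nu_r=\int_{I_r}a(x,t)F(x)\,dx,\qquad \bar e_r=\nu_r^{-1}\int_{I_r}a(x,t)F(x)e(x)\,dx .
$$

By (A4) and the choice of $\ell$, we have $\nu_r\ge k^{0.9}$. Each $\bar e_r$ lies between the values of $e$ at the endpoints of $I_r$. Monotonicity and (6.6) give

$$
\frac1{2\ell^2}\sum_r\bar e_r=\frac1{2\ell}\int_{-\ell}^{\ell}e(x)\,dx+O(1/\ell)=\frac1{2\ell}\log\frac{F(\ell)}{F(-\ell)}+O(1/\ell). \tag{6.7}
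$$

By (6.6), $F$ varies by a bounded factor on each $I_r$. Together with (A4), this gives

$$
\log(\nu_{2\ell^2}/\nu_1)=\log\{F(\ell)/F(-\ell)\}+O(1)=O(\ell^2). \tag{6.8}
$$

*Step 2. Sampling error.* For $i\in B$ we have $|t_i-t|\le Ck^{-2}$. For $|x|\le\ell$ and fixed $j\geq0$, we have $(1+|\xi_i|)^j\phi(x-\xi_i)\le C_j\ell^j$. So (A2) and (A3)(ii) give

$$
Em_r=\nu_r+O(1/k),\qquad Es_r=\nu_r\{g(t)+\beta\bar e_r\}+O(\ell/k).
$$

The summands of $m_r$ and $s_r$ are independent, with $L^{2q}$ norms at most $C\ell$. Let $\mathcal E$ be the event that all the $m_r$ and $s_r$ lie within $k^{0.85}$ of their means. Lemma 5.1(a) and Markov's inequality give

$$
P(\mathcal E^c)\le C\ell^{2q+2}k^{-0.7q}. \tag{6.9}
$$

On $\mathcal E$,

$$
m_r/\nu_r=1+O(k^{-0.05}),\qquad s_r/m_r=g(t)+\beta\bar e_r+O(\ell k^{-0.05}).
$$

Substituting in (3.4) and using (6.7) and (6.8), we obtain

$$
|\hat g(t)-g(t)|\le C/\ell+C\ell|\hat\beta-\beta|\quad\text{on }\mathcal E .
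$$

The risk bound follows from (6.9) and Theorem 3.1(a). For $q\ge5$, the bound (6.9) is summable in $n$, and the strong rate follows from Theorem 3.1(b). ∎

**Proof of Theorem 3.3(b) and (c).** The assumptions are verified as in the proof of Theorem 3.2.

For (b), use Example 4.2 with $\beta_0=1$, $\eta=0$, $s=1/(6\sqrt{\log n})$ and $p=\max\{1/4,\min(p^*,1)\}$. Condition (6.3) holds, so Lemma 5.4(a) and (6.4) give $\mathrm{TV}\to0$. Both slopes equal one, and the two values of $g$ differ by $s/2$.

For (c), use Example 4.4. There $\mathrm{TV}=0$, and the two values of $g$ differ by $1/3$. In both cases Lemma 5.2 completes the proof. ∎

**Proof of Lemma 5.3.** Let $t_B$ be the first design point of $B$. To *freeze* unit $i$ means to replace $a(\cdot,t_i)$ and $g(t_i)$ by $a(\cdot,t_B)$ and $g(t_B)$. Steps 1 and 2 hold with any subset of the units frozen. Let $T$ stand for $N_B$ or $D_B$.

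*Step 1. Spacings.* Unit $i$ is retained at $x\in(-1,1)$ with sub-probability density

$$
f_i(x)=p_i\,a(x,t_i)\,\phi(x-\xi_i).
$$

For every $j\ge0$,

$$
(1+|\xi_i|)^jf_i(x)\le(1+|\xi_i|)^j\phi(x-\xi_i)\le C_j. \tag{6.10}
$$

By (6.5) and (A3)(i), $\sum_{i\in B}f_i(x)\ge ck$. Consequently, for any $i$ and $l$, and any $-1\le x<x'\le1$,

$$
V_{il}(x,x'):=\prod_{j\in B\setminus\{i,l\}}\Big(1-\int_x^{x'}f_j\Big)\le e^{2-ck(x'-x)}. \tag{6.11}
$$

This is the probability that no unit other than $i$ and $l$ is retained in $(x,x')$.

Fix $i\in B$ and $x\in(-1,1)$. Among the retained units of $B\setminus\{i\}$, let $(x_\pm,y_\pm,\xi_\pm)$ describe the nearest neighbours of $x$ on the right and on the left. If a neighbour does not exist, use $(\pm1,0,0)$. By (6.11), $\|x_+-x_-\|_j\le C_j/k$ for all $j\geq1$. By (6.10) and (6.11),

$$
E|\xi_+|^j\le\sum_{l\in B\setminus\{i\}}|\xi_l|^j\int_x^1f_l(x')e^{2-ck(x'-x)}\,dx'\le C_j,
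$$

and the same holds for $\xi_-$.

Put $H=(x_+-x_-)(1+y_-^2+y_+^2)$. The errors $\epsilon_l$ are independent of all the $(x_l,\delta_l)$. Integrating them out first and then applying the Cauchy–Schwarz inequality gives

$$
\|H\|_q\le C\big\|(x_+-x_-)(1+\xi_-^2+\xi_+^2)\big\|_q\le C/k, \tag{6.12}
$$

uniformly in $x$.

*Step 2. Adding one point.* Let $A(x,y)$ be the change in $T$ when $(x,y)$ is added to the retained units of $B\setminus\{i\}$. For $T=D_B$, direct calculation gives

$$
A(x,y)=\begin{cases}\{w(x)-w(x_-)\}(y_+-y),&\text{if a right neighbour exists},\\ w(x_-)(y-y_-),&\text{otherwise}.\end{cases}
$$

The function $w$ is 1-Lipschitz and vanishes at $\pm1$. So in both cases the first factor has modulus at most $x_+-x_-$. For $T=N_B$, the change consists of at most three terms of (3.2), each containing a spacing at most $x_+-x_-$. Thus, for both statistics and $|u|\le2M$,

$$
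|A(x,y)|\le CH(1+y^2),\qquad |A(x,y+u)-A(x,y)|\le C|u|H(1+y^2). \tag{6.13}
$$

Write $T=T^{(i)}+A_i$, where $T^{(i)}$ is computed without unit $i$, and $A_i=A(x_i,y_i)I(i\text{ is retained})$. By (6.10), (6.12) and (6.13),

$$
E|A_i|^q\le Ck^{-q}(1+\xi_i^2)^q\int_{-1}^1f_i\le Ck^{-q}.
$$

Reveal the units of $B$ one at a time. Since $T^{(i)}$ does not involve unit $i$, the $i$th martingale difference of $T$ equals that of $A_i$. Its $L^q$ norm is at most $2\|A_i\|_q\le C/k$. Lemma 5.1(a) now proves (a).

*Step 3. Freezing.* Freeze the units one at a time. Freezing unit $i$ changes $ET$ only through $EA_i$. By (6.10), (6.12) and (6.13), this change is at most

$$
\frac Ck\Big\{\int_{-1}^1|a(x,t_i)-a(x,t_B)|\,dx+|g(t_i)-g(t_B)|\Big\}\le Ck^{-3}.
$$

So freezing the whole block changes $ET$ by at most $Ck^{-2}$.

*Step 4. The means in the frozen block.* For $i\ne l$, define a measure on $\{-1<x<x'<1\}$ by

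$$
d\rho_{il}=w(x)f_i(x)f_l(x')V_{il}(x,x')\,dx\,dx'.
$$

Apart from the weight $w(x)$, it describes the event that $i$ and $l$ are consecutive retained units, at $x$ and $x'$. Write $r=x'-x$ and $\Delta=\xi_l-\xi_i$. Since $y_l-y_i=\beta\Delta+\epsilon_l-\epsilon_i$,

$$
EN_B=\beta^2\tau_B,\qquad \tau_B:=\sum_{i\ne l}\int\frac{r\Delta^2}2\,d\rho_{il},\qquad ED_B=\beta\sum_{i\ne l}\int\Delta\,d\rho_{il}.
$$

The factor $p_ip_l\,a(x,t_B)a(x',t_B)V_{il}$ is symmetric in $i$ and $l$. The normal densities therefore give $d\rho_{il}=e^{r\Delta}d\rho_{li}$, that is,

$$
d\rho_{il}-d\rho_{li}=\tanh(r\Delta/2)\,(d\rho_{il}+d\rho_{li}).
$$

Pairing $(i,l)$ with $(l,i)$ yields

$$
ED_B=\beta\sum_{i\ne l}\int\Delta\tanh(r\Delta/2)\,d\rho_{il}.
$$

Now use $|u-\tanh u|\le|u|^3/3$, together with (6.10) and (6.11):

$$
|ED_B-\beta\tau_B|\le C\sum_{i\ne l}\int r^3\Delta^4\,d\rho_{il}\le Ck^2\int_0^\infty r^3e^{-ckr}\,dr\le Ck^{-2}.
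$$

In the same way, $\tau_B\le Ck^2\int_0^\infty re^{-ckr}\,dr\le C$.

For the lower bound, restrict to $|x|\le1/2$ and $r<1/(2k)$. There $w(x)\ge1/2$ and $V_{il}\ge1-\phi(0)\ge1/2$. Also $f_i\ge cp_i$ when $|\xi_i|\le M$. Hence, whether or not the units are frozen,

$$
\int r\,d\rho_{il}\ge c\,p_ip_l\,k^{-2}\qquad\text{if }|\xi_i|,|\xi_l|\le M. \tag{6.14}
$$

Condition (A1)(ii) now gives $\tau_B\ge c$. With Step 3, this proves (b).

*Step 5. The variance.* Return to the unfrozen block and condition on all the $(x_i,\delta_i)$. Let $\epsilon_{[j]}$ be the error in $Y_j$, and put $\omega_j=w(X_j)(X_{j+1}-X_j)$. Then $N_B-\beta D_B$ equals

$$
-\sum_j\omega_j\epsilon_{[j]}\epsilon_{[j+1]}
$$

plus a sum of functions of one error each. The products $\epsilon_{[j]}\epsilon_{[j+1]}$ are orthonormal, and they are orthogonal to all such functions. Therefore

$$
\operatorname{Var}(N_B-\beta D_B)\ge E\sum_j\omega_j^2\ge\frac1{2k}\Big(E\sum_j\omega_j\Big)^2 .
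$$

Finally, $E\sum_j\omega_j=\sum_{i\ne l}\int r\,d\rho_{il}\ge c$, by (6.14) and (A1)(ii). This proves (c). ∎

**Proof of Lemma 5.4.** In both parts, the observations are independent and $(x_i,\delta_i)$ has the same law in the two models.

*(a)* Let $P^*$ be obtained from $P_1$ by replacing the law of $y$ given $x$ and $\delta=1$ with the second normal law in (4.1). Normalize the two reweightings of the law of $\xi$ given $x$, by $p$ and by $p^*$. Their total variation distance is at most $E(|p-p^*|\mid x)/\pi(x)$. Multiplying by $\pi(x)$, averaging over $x$ and summing over the units gives

$$
\mathrm{TV}(P_1,P^*)\le nE|p-p^*|.
$$

The variances in (4.1) have ratio $1+u$ with $0\le u\le\beta_0^2\eta/4$. The Kullback–Leibler divergence of the second law from the first is $\{u-\log(1+u)\}/2\le u^2/4$. Pinsker's inequality gives $\mathrm{TV}(P^*,P_0)\le\sqrt n\,\beta_0^2\eta/8$.

*(b)* We use the standard moment comparison for normal mixtures; compare Wu and Yang [15]. Subtract the common mean from the two variables in (4.2), and call the results $U_0$ and $U_1$. Then $|U_j|\le2b$. Let $\varphi_j$ be the density of $U_j+\epsilon$. Jensen's inequality gives $\varphi_0\ge e^{-2b^2}\phi$, and the Hermite expansion gives

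$$
\int\frac{(\varphi_1-\varphi_0)^2}{\varphi_0}\le e^{2b^2}\sum_{j\ge2}\frac{(EU_1^j-EU_0^j)^2}{j!}\le Cb^4,
$$

uniformly in $x$. The Kullback–Leibler divergence of $P_1$ from $P_0$ is thus at most $Cnb^4$. Pinsker's inequality completes the proof. ∎
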